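# Local SGD with Any Constant Stepsize: Stabilization without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw, Woodworth and Liu (2025b) proved that Local GD for separable logistic regression has loss at most $16/(\eta\gamma^2K(r-\tau))$ in round $r$. Here $\eta$ is an arbitrary stepsize, $K$ is the number of local steps, $\gamma$ is the margin, and the transition time $\tau$ is proportional to $\eta K$. Their theorem requires a linear model, exact gradients and full participation. We remove all three requirements and strengthen the conclusion.

For Local SGD with any batch size and any number of clients per round, we prove the same bound with high probability, simultaneously for all $r>\tau$. The result covers a nonconvex class that includes multiclass logistic regression and two-layer networks with smooth leaky activations. The constant $16$ becomes the optimal $1+\varepsilon$, and $\tau$ grows like $\eta+\log K$, which is optimal for the class. A second lower bound shows that, with $n$ samples per client, local steps save a factor of nearly $n$ in rounds over Minibatch SGD with any constant stepsize.

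## 1 Introduction

In a typical round of federated training, the server contacts a few clients, and each of them takes many minibatch steps on a nonconvex model (McMahan et al., 2017). General guarantees for heterogeneous clients need a stepsize $\eta=O(1/K)$ (Woodworth et al., 2020; Koloskova et al., 2020). Under that restriction, $K$ local steps travel about as far as one ordinary gradient step.

Crawshaw et al. (2025b) lifted the restriction for logistic regression. Consider $M$ clients with $n$ samples each, whose combined data have margin $\gamma$. Their main result, Theorem 4.2, states that for all $\eta$ and $K$, Local GD satisfies

$$F(w_r)\le\frac{16}{\eta\gamma^2K(r-\tau)}\qquad(r>\tau).\tag{1}$$

For $\eta\ge1$ and $w_0=0$, their transition time is $\tau=\widetilde O(\eta KM/\gamma^3+Mn/\gamma^2)$. Since $\eta$ and $K$ enter through their product, (1) shows no gain from local steps. The authors leave open the extensions to Local SGD, to two-layer networks, and to a general class of problems. This leads to our question:

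> ***Does (1) hold with sampled clients, sampled data and a nonconvex model, and how many rounds must pass before it applies?***

**Table 1.** Transition times for $\eta\ge1$ and $w_0=0$. Upper bounds omit constants and logarithmic factors, but ours hide no factor that grows with $\eta$ or $K$. The parameters $\beta,\kappa$ are those of Assumption 3.1, and they vanish for linear models.

| Result | Models | Sampling | Transition time |
|---|---|---|---|
| GD (Wu et al., 2024) | linear | no | $(\eta+Mn)/\gamma^2$ |
| GD (Gong & Li, 2026; Wen et al., 2026) | linear | no | $\mathrm{polylog}(\eta)$ for fixed $Mn,\gamma$ |
| Local GD (Crawshaw et al., 2025b) | linear | no | $\eta KM/\gamma^3+Mn/\gamma^2$ |
| **Theorem 4.1** | Assumption 3.1 | clients and data | $(1+\beta/\gamma^2)(\eta+\log K+\kappa)(M+Mn/K)/\gamma^2$ |
| **Lower bound, Theorem 5.1** | Assumption 3.1 | not needed | $\eta+\log K$ |

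**Contributions.**

1. We prove (1) for Local SGD on a class of nonconvex models (Theorem 4.1). One client per round and one sample per step suffice. For wide networks, the data need only be separable in the tangent features (Corollary 4.3).
2. We replace $16$ by $1+\varepsilon$. In the original setting, we also divide the two terms of $\tau$ by $K/\gamma$ and by $K$, up to logarithms. The tuned error improves from $\widetilde O(M/(\gamma^5R^2))$ to $\widetilde O(M/(\gamma^4KR^2))$, and $K$ may be exponential in the number of rounds $R$ (Corollary 4.2).
3. We show that the dependence $\eta+\log K$ is necessary for the class (Theorem 5.1). We also show that $\Omega(M+Mn/K)$ rounds are needed to fit the data, even for linear models and the best constant stepsize (Theorem 5.2).

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 the limitations. All proofs are in the appendices.

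**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or spectral, and logarithms are natural. The symbol $\mathbb E_r$ denotes expectation given everything that happened before round $r$.

## 2 Related Work

**Local steps.** The worst-case limits of Local SGD on convex problems are studied by Woodworth et al. (2020) and Patel et al. (2024). For separable logistic regression, Crawshaw et al. (2025a) analyze Local GD with a two-stage stepsize. Zhu et al. (2024) relate long local runs to parallel projections. The closest work is Crawshaw et al. (2025b), described above.

**Large stepsizes on one machine.** The division into an unstable and a stable phase is due to Wu et al. (2024). Cai et al. (2024) extended it to nearly homogeneous two-layer networks, and our assumptions are modeled on theirs. For linear models, the transition time is bounded independently of $\eta$ in the plane (Crawshaw & Liu, 2026). In general dimension it is polylogarithmic in $\eta$ (Gong & Li, 2026; Wen et al., 2026), and Wen et al. prove a matching worst-case lower bound. Musat and Boumal (2026) treat multiclass GD and obtain a bound independent of $\eta$ once $\eta$ is large enough.

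For SGD, Nacson et al. (2019) require a small stepsize. Emmanouilidis et al. (2026a,b) allow any stepsize, cover two-layer networks, and obtain a last-iterate rate of order $\log t/t$. These are single-machine results.

**Techniques.** Our treatment of the unstable phase is a perceptron argument (Novikoff, 1962). McDonald et al. (2010) observed that such arguments survive model averaging, and Wu et al. (2024) used one to bound transition times. Davis and Drusvyatskiy (2019) introduced the Moreau envelope as a potential for weakly convex stochastic optimization. We combine envelopes of the logarithm of the loss at several scales. This plays a role similar to the nested averaging windows in the last-iterate analysis of Shamir and Zhang (2013).

## 3 Problem Setup

There are $N=Mn$ samples, partitioned into client index sets $\mathcal D_1,\dots,\mathcal D_M$ of size $n$. Sample $i$ has a continuously differentiable margin $f_i:\mathbb R^d\to\mathbb R$. We minimize

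$$F(w)=\frac1N\sum_{i=1}^N\ell(f_i(w)),\qquad \ell(z)=\log(1+e^{-z}),$$

and we write $g(z)=-\ell'(z)=1/(1+e^z)$. No similarity between clients is assumed.

**Assumption 3.1.** There are $\gamma\in(0,1]$, $\kappa,\beta\ge0$ and a unit vector $w_*$ such that, for all $i,u,w$:

- **(A1)** $\|\nabla f_i(w)\|\le1$ and $\langle\nabla f_i(w),w_*\rangle\ge\gamma$.
- **(A2)** $\langle\nabla f_i(w),w\rangle\le f_i(w)+\kappa$.
- **(A3)** $f_i(u)\le f_i(w)+\langle\nabla f_i(w),u-w\rangle+\frac\beta2\|u-w\|^2$.

The following three families satisfy the assumption.

*Logistic regression.* Take $f_i(w)=y_i\langle w,x_i\rangle$, with $\|x_i\|\le1$ and margin $\gamma$. Then $\kappa=\beta=0$. This is the setting of (1).

*Multiclass logistic regression.* With $Y$ classes, put $z_{i,c}=(e_{y_i}-e_c)\otimes x_i$ for $c\ne y_i$. Suppose that $\|z_{i,c}\|\le1$ and $\langle z_{i,c},w_*\rangle\ge\gamma$. The cross-entropy loss equals $\ell(f_i(w))$ for
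$$f_i(w)=-\log\sum_{c\ne y_i}e^{-\langle w,z_{i,c}\rangle}.$$
This function is concave, and its gradient is a convex combination of the $z_{i,c}$. The entropy of the combination weights is $\langle\nabla f_i(w),w\rangle-f_i(w)$. Hence $\beta=0$ and $\kappa=\log(Y-1)$.

*Two-layer networks of any width $p$.* Let the data have linear margin $\gamma_0$ in the unit direction $v_*$, with $\|x_i\|\le1$. For fixed signs $s_j$, take
$$f_i(w)=\frac{y_i}{p}\sum_{j=1}^p s_j\,\phi\big(\sqrt p\,\langle w^{(j)},x_i\rangle\big).$$
This is the model of Cai et al. (2024) with rescaled weights. Suppose that $0<\alpha\le\phi'\le1$, $|\phi''|\le\beta$ and $|\phi(z)-z\phi'(z)|\le\kappa$, as holds for the leaky softplus. Differentiation verifies Assumption 3.1 with $\gamma=\alpha\gamma_0$ and $w_*=(s_jv_*/\sqrt p)_j$.

**Algorithm 1 (Local SGD).** The inputs are $w_0$, $\eta>0$, $K\ge1$, a batch size $b\in[n]$ and a number of participants $S\in[M]$. All random draws are independent. In round $r=0,1,\dots$:

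1. Draw a uniformly random set $\mathcal S_r$ of $S$ clients.
2. Each $m\in\mathcal S_r$ sets $w^m_{r,0}=w_r$. For $k=0,\dots,K-1$, it draws a uniformly random $b$-element set $I^m_{r,k}\subseteq\mathcal D_m$ and computes
$$w^m_{r,k+1}=w^m_{r,k}+\frac\eta b\sum_{i\in I^m_{r,k}}g\big(f_i(w^m_{r,k})\big)\nabla f_i(w^m_{r,k}).$$
3. Set $w_{r+1}=\frac1S\sum_{m\in\mathcal S_r}w^m_{r,K}$.

Local GD is the case $S=M$, $b=n$. Minibatch SGD is the case $K=1$.

## 4 Convergence Analysis

### 4.1 Statement of Results

Define

$$B=M\Big(1+\frac{n}{K\min\{b,\eta\}}\Big),\qquad A=\Big(1+\frac\beta{\gamma^2}\Big)B,$$

$$H(r)=2+4\gamma\|w_0\|+2\kappa+\eta+2\log(1+\eta\gamma^2Kr).$$

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let Assumption 3.1 hold, and let $\eta,K,b,S,w_0$ be arbitrary. For $\varepsilon,\delta\in(0,1]$, put*

$$\Lambda=\log\frac{1000A}{\gamma\varepsilon\delta},\qquad \tau=\Big\lceil\frac{CA\Lambda^2}{\varepsilon^3\gamma^2}\big(\eta+\log K+\kappa+\gamma\|w_0\|+\Lambda\big)\Big\rceil .$$

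*With probability at least $1-\delta$, Algorithm 1 satisfies*

$$F(w_r)\le\frac{1+\varepsilon}{\eta\gamma^2K(r-\tau)}\qquad\text{for all }r>\tau.\tag{2}$$

Local GD is deterministic, so for it the choice $\delta=1/2$ gives an unconditional statement. In that case $B\le2M+Mn/(\eta K)$. For linear models and fixed $\varepsilon$, the two transition times compare as follows, up to logarithms:

$$\text{in (1): }\ \frac{1+\eta+\gamma\|w_0\|}{\gamma^2}\Big(\frac{KM}{\gamma}+\frac{Mn}{\eta}\Big),\qquad\text{in (2): }\ \frac{1+\eta+\gamma\|w_0\|}{\gamma^2}\Big(M+\frac{Mn}{\eta K}\Big).$$

The theorem does not depend on $S$. If $K\ge n$ and $\eta\ge1$, then $B\le2M$ for every batch size. Thus $S=b=1$ has the same guarantee as Local GD up to a constant in $\tau$, with $M$ times fewer messages and $Mn$ times fewer gradient evaluations.

Letting $\varepsilon,\delta\to0$ gives $\limsup_r\eta\gamma^2KrF(w_r)\le1$ almost surely. Crawshaw et al. (2025b, Appendix D.2) observed the value $1$ numerically. No smaller constant is possible. Indeed, if $d=1$ and every $f_i(w)=\gamma w$, the margin after $t$ local steps obeys $z_{t+1}=z_t+\eta\gamma^2g(z_t)$. Then $e^{z_{t+1}}-e^{z_t}\to\eta\gamma^2$, and so $\eta\gamma^2KrF(w_r)\to1$.

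**Corollary 4.2.** *Let Assumption 3.1 hold and let $w_0=0$. For a universal constant $C'$, put*

$$\Lambda_0=\log\frac{2000(1+\beta/\gamma^2)M}{\gamma\delta},\qquad Q=\frac{C'(1+\beta/\gamma^2)M\Lambda_0^2}{\gamma^2}.$$

*Suppose that $R\ge2Q(\log K+\kappa+\Lambda_0)$, $\eta=R/(2Q)$ and $K\min\{b,\eta\}\ge n$. Then, with probability at least $1-\delta$,*

$$F(w_R)\le\frac{8Q}{\gamma^2KR^2}.$$

*In particular, if $R\ge4Q(\log n+\kappa+\Lambda_0)$, the choice $K=\lfloor e^{R/(4Q)}\rfloor$ gives $F(w_R)\le e^{-R/(4Q)}$.*

For linear models the first bound is $\widetilde O(M/(\gamma^4KR^2))$. The second answers the question of Crawshaw et al. (2025b) whether Local GD can beat $R^{-2}$, at the price of many local steps.

The next corollary removes the need for linear separability and leaky activations when the model has small curvature. Coordinates are centered at the initialization.

**Corollary 4.3.** *Let $w_0=0$. In place of Assumption 3.1, suppose that the $f_i$ are twice continuously differentiable and that, for some $\gamma>0$, $\kappa\ge0$ and unit vector $w_*$,*

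$$\|\nabla f_i(0)\|\le\tfrac12,\qquad\langle\nabla f_i(0),w_*\rangle\ge2\gamma,\qquad f_i(0)\ge1-\kappa.$$

*Fix $R\ge1$ and put $D=5H(R)/\gamma$. Suppose that $\|\nabla^2f_i(w)\|\le c/D^2$ for $\|w\|\le2D$, where $c>0$ is a small universal constant. Then, with probability at least $1-\delta$, inequality (2) holds for $\tau<r\le R$, with $\beta=\gamma^2$.*

A two-layer network with output scale $p^{-1/2}$ and bounded $\phi''$ has Hessian norm $O(p^{-1/2})$. Given a margin in the tangent features, a width of order $D^4$ therefore suffices. This is polylogarithmic in $K$ and $R$.

### 4.2 Proof Overview

Throughout the proof of Theorem 4.1, we use

$$\xi=\frac{\varepsilon}{1000},\qquad\psi_0=\frac{\xi^3}{3000A\Lambda^2},\qquad\Phi(w)=\frac{\eta K}{N}\sum_ie^{-f_i(w)}.$$

Since $\eta KF\le\Phi$, it is enough to bound $\Phi$. For $c\in\mathbb R^N$, the sum of $c$ over the minibatches of client $m$ in round $r$ is denoted by

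$$X_m[c]=\frac\eta b\sum_{k<K}\sum_{i\in I^m_{r,k}}c_i.$$

For convenience, we let idle clients draw minibatches too.

**Unstable Phase.** Define the *mass* of a client in round $r$, and that of the round, by

$$a_r^m=\frac\eta b\sum_{k<K}\sum_{i\in I^m_{r,k}}g\big(f_i(w^m_{r,k})\big),\qquad a_r=\frac1S\sum_{m\in\mathcal S_r}a^m_r.$$

A client's mass bounds the length of its local path. The total mass depends only logarithmically on $K$.

**Lemma 4.4.** *For every $r\ge1$ and every outcome of the sampling, $\sum_{s<r}a_s\le H(r)/\gamma^2$ and $\|w_r\|\le H(r)/\gamma$.*

To bound the progress of a round from below, Crawshaw et al. (2025b) keep only the first local step, which loses a factor $K$. We distinguish two cases instead. A client with mass at least $1$ spends a fixed amount of the budget in Lemma 4.4. A client with smaller mass stays within distance $1$ of $w_r$, so all $K$ of its steps reflect the loss at $w_r$.

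**Lemma 4.5.** *With probability at least $1-\delta/2$, some $r<\tau$ has $\Phi(w_r)\le\psi_0$.*

**Stable Phase.** With sampling, the loss can rise in any round. Even for linear models, a descent inequality sets a gain of $\gamma^2\Phi$ in $\log\Phi$ against noise of order $B\Phi^2$. It therefore applies only when $B\Phi\lesssim\gamma^2$, which would cost another factor $\gamma^{-2}$ in $\tau$.

We avoid this loss by smoothing $L=\log\Phi$. A coarse Moreau envelope tolerates the noise but approximates $L$ poorly, while a fine one does the opposite. We use both, together with the scales in between. Put

$$\mu_j=\beta+2^j(\gamma^2+\beta/\xi),\qquad L_j(w)=\min_u\Big\{L(u)+\frac{\mu_j}2\|u-w\|^2\Big\},$$

and let $J\ge0$ be the first index with $\mu_J\ge\xi^{-2}$. For a parameter $q\ge\xi^{-2}$, define

$$P(w)=\sum_{j=0}^J4^{-j}e^{qL_j(w)},\qquad\sigma=\min\Big\{\frac1q,\frac{\gamma^2}{4\mu_0}\Big\},\qquad\theta=\xi\sigma.\tag{3}$$

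Call round $r$ *calm* if $X_m[(e^{-f_i(w_r)})_i]\le\theta$ for all $m$. Individual terms of $P$ may drift upward, but the coarser terms compensate for them.

**Lemma 4.6.** *If $B\Phi(w_r)\le\theta$, then*

$$\mathbb E_r\big[\mathbf 1\{\text{round } r\text{ is calm}\}\,P(w_{r+1})\big]\le P(w_r)\exp\big(-(1-150\xi)q\gamma^2\Phi(w_r)\big).$$

For large $q$, the quantity $P^{1/q}$ is close to $\Phi$. A maximal inequality then controls every iterate, and shows that $\Phi$ falls by a factor $e^{-\xi}$ in nearly the ideal number of rounds.

**Lemma 4.7.** *Let $0<\psi\le\psi_0$, and let $s$ be a stopping time with $\Phi(w_s)\le\psi$. With conditional probability at least $1-2\delta\psi$, there is a time $t$ with*

$$0\le t-s\le\frac{(1+200\xi)\xi}{\gamma^2\psi},\qquad\Phi(w_t)\le e^{-\xi}\psi,\qquad\max_{s\le r\le t}\Phi(w_r)\le e^{\xi^2}\psi.$$

Theorem 4.1 follows by applying Lemma 4.7 repeatedly, starting from the time given by Lemma 4.5.

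### 4.3 Comparison to the Single-Machine Case

For $M=K=1$, Theorem 4.1 bounds the last iterate of SGD with any stepsize. The bound is uniform in time and has no logarithm in the rate.

For full-batch GD on linear models, Gong and Li (2026) and Wen et al. (2026) have a better dependence on $\eta$ than ours. Their results give error $\exp(-\Omega(R^{1/k}))$, where $k$ depends on the dimension, sample size or margin. Corollary 4.2 gives $\exp(-\Omega(R))$ in every dimension, with $R$ counting rounds rather than gradient steps. The next section shows that a polylogarithmic dependence on $\eta$ is impossible under Assumption 3.1.

## 5 Lower Bounds

**Theorem 5.1.** *For every $\eta,K$ with $\eta K\ge1$, there is an instance of Assumption 3.1 with $M=3$, $n=1$, $d=4$, $\gamma=1/12$, $\kappa=0$ and $\beta=96$, on which Local GD from $w_0=0$ satisfies*

$$F(w_r)\ge\frac2{9\eta K}\qquad\text{for all }r\le\max\{\eta/2,\ 54\log(1+\eta K)\}.$$

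Consequently, a guarantee of the form (2) with numerator $C_1$ requires
$$\tau\ge\max\{\eta/2,\ 54\log(1+\eta K)\}-648C_1-1.$$
With the other parameters fixed as above and $\eta\ge1$, the worst-case transition time is thus $\Theta(\eta+\log K)$ as $\eta+\log K\to\infty$.

**Theorem 5.2.** *For all $M,n$ with $Mn\ge2$, there is a logistic regression dataset in $\mathbb R^2$ with margin $1/2$ that has the following property. For all $\eta,K,b,S$, with probability at least $1/2$, Algorithm 1 from $w_0=0$ leaves some sample with nonpositive margin in every round*

$$r\le\max\Big\{\frac M{416},\ \frac{Mn}{12K}\Big\}.$$

For GD with large stepsizes, lower bounds linear in the sample size are due to Tyurin (2025) and Crawshaw and Liu (2026). Theorem 5.2 allows local steps, sampling and every stepsize.

All margins are positive once $F<(\log2)/N$. At constant margin, Theorem 4.1 with $\eta=1$ reaches this level in $\widetilde O(M+Mn/K)$ rounds, which matches Theorem 5.2 up to logarithms. In particular, Local SGD with $K=n$ and $b=1$ needs $\widetilde O(M)$ rounds. Minibatch SGD needs $\Omega(Mn)$ rounds, even when it evaluates as many gradients per round.

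## 6 Discussion

**Usefulness of Local Steps.** Local steps divide the loss bound by $K$ and add only $\log K$ to the factor that governs the transition. Multiplying the stepsize by $K$ has the same effect on the loss bound, but by Theorem 5.1 it can multiply the transition time by $K$. The two parameters are therefore not interchangeable on this class.

**Limitations.** Our results concern the training loss, and the constants are not optimized. The proof of (1) also gives monotone decrease after $\tau$, which we do not claim. The lower bounds treat $\eta+\log K$ and $M+Mn/K$ separately. They do not show that the product, or the factor $\beta/\gamma^2$, is necessary. The instance in Theorem 5.1 is neither a linear model nor one of the networks in Section 3, so it does not exclude better bounds for those subclasses. Finally, our assumptions exclude the nonsmooth ReLU activation and a trained output layer.

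## A Proofs of Main Results

When the round and the client are fixed, we abbreviate $v_k=w^m_{r,k}$ and $I_k=I^m_{r,k}$. We also put

$$\alpha_{k,i}=\frac\eta b\,g(f_i(v_k)),\qquad\alpha_k=\sum_{i\in I_k}\alpha_{k,i}\le\eta.$$

By (A1), $\|v_{k+1}-v_k\|\le\alpha_k$ and $\langle v_{k+1}-v_k,w_*\rangle\ge\gamma\alpha_k$.

### A.1 The Unstable Phase

**Proof of Lemma 4.4.** Put $\lambda=\log(1+\eta\gamma^2Kr)$, $E=2\lambda+2\kappa+\eta$ and $a=\sum_{s<r}a_s$. For every real $z$,
$$(z-\lambda)g(z)\le(z-\lambda)_+e^{-z}\le e^{-\lambda-1}.$$
Together with (A2), this gives

$$\|v_{k+1}\|^2\le\|v_k\|^2+2\sum_{i\in I_k}\alpha_{k,i}\big(f_i(v_k)+\kappa\big)+\eta\alpha_k\le\|v_k\|^2+E\alpha_k+\eta e^{-\lambda}.$$

Sum over local steps, apply convexity of the squared norm at each averaging step, and sum over rounds. Since $\eta Kre^{-\lambda}\le\gamma^{-2}$, we obtain

$$\|w_r\|^2\le\|w_0\|^2+Ea+\gamma^{-2}.\tag{4}$$

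On the other hand, $\gamma a\le\langle w_r-w_0,w_*\rangle$. Hence

$$\gamma a\le2\|w_0\|+\frac1\gamma+\sqrt{Ea}\le2\|w_0\|+\frac1\gamma+\frac{\gamma a}2+\frac E{2\gamma},$$

which rearranges to $a\le H(r)/\gamma^2$. Substituting this into (4) gives

$$\gamma^2\|w_r\|^2\le\gamma^2\|w_0\|^2+\big(H(r)-2-4\gamma\|w_0\|\big)H(r)+1\le H(r)^2.\qquad\square$$

**Proof of Lemma 4.5.** In round $r$, let $c_i=g(f_i(w_r))$ and $\bar c=\frac{\eta K}N\sum_ic_i$. Put

$$X_m=X_m[c],\qquad Z_r=\frac1S\sum_{m\in\mathcal S_r}\min\{X_m,1\}.$$

The function $\log g$ is $1$-Lipschitz, and $\|v_k-w_r\|\le a^m_r$. Therefore $a^m_r\ge e^{-a^m_r}X_m$. Considering the cases $a^m_r\le1$ and $a^m_r>1$ gives $\min\{X_m,1\}\le3a^m_r$. By Lemma 4.4, every outcome satisfies

$$\sum_{r<\tau}Z_r\le3H(\tau)/\gamma^2.\tag{5}$$

Next we bound $\mathbb E_rZ_r$ from below. For $t\in(0,1]$ we have $\min\{X_m,1\}\ge tX_m-t^2X_m^2/4$. Choose $t$ so that $t\,\mathbb E_rX_m=\min\{\mathbb E_rX_m,M/B\}$. Lemma B.1(b) then gives
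$$\mathbb E_r\min\{X_m,1\}\ge\tfrac34\min\{\mathbb E_rX_m,M/B\}.$$
Averaging over $m$, and using subadditivity of $x\mapsto\min\{x,M/B\}$, we get $\mathbb E_rZ_r\ge\frac34\min\{\bar c,1/B\}$.

If $\bar c\le\psi_0/2$, then every $c_i\le N\bar c/(\eta K)\le B\psi_0/2\le1/2$. In that case $e^{-f_i(w_r)}\le2c_i$, and so $\Phi(w_r)\le\psi_0$. Thus $\Phi(w_r)>\psi_0$ implies $\mathbb E_rZ_r\ge3\psi_0/8$. Since $Z_r\in[0,1]$, it also implies

$$\mathbb E_re^{-Z_r}\le1-(1-e^{-1})\mathbb E_rZ_r\le e^{-\psi_0/5}.$$

Successive conditioning gives
$$\mathbb E\prod_{r<\tau}\mathbf 1\{\Phi(w_r)>\psi_0\}e^{-Z_r}\le e^{-\tau\psi_0/5}.$$
Combining this with (5),

$$\Pr\big(\Phi(w_r)>\psi_0\text{ for all }r<\tau\big)\le\exp\big(3H(\tau)/\gamma^2-\tau\psi_0/5\big).$$

Put $y=30/(\gamma^2\psi_0)$. We have $H(\tau)\le H(1)+2\log\tau$ and $\log\tau\le\tau/(2y)+\log(2y)$. The probability is therefore at most $\delta/2$ whenever

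$$\tau\ge y\big(H(1)+2\log(4y/\delta)\big).$$

Here $H(1)\le2+4\gamma\|w_0\|+2\kappa+3\eta+2\log K$ and $\log(4y/\delta)=O(\Lambda)$. So the condition holds when the constant $C$ in Theorem 4.1 is large enough. $\square$

### A.2 The Stable Phase

**Proof of Lemma 4.6.** Write $w=w_r$ and $\Phi=\Phi(w)$, and use the notation of Appendix B at the point $w$. Fix $j\le J$, and drop this index from $\mu_j,u_j,\rho_j,T_j$. Put
$$t_i=f_i(u)-f_i(w),\qquad x_i=\frac\eta be^{-f_i(w)},\qquad X_m=X_m[(e^{-f_i(w)})_i].$$
We will use the following bounds:

$$|t_i|\le\rho,\qquad\beta\le\xi\mu,\qquad\mu\theta\le2\xi,\qquad e^{-f_i(w)}\le B\Phi\le\theta.\tag{6}$$

For $j=0$, the third bound follows from $\sigma\le\gamma^2/(4\mu_0)$. For $j\ge1$, it follows from $\mu_j\le2\mu_{j-1}<2\xi^{-2}\le2q$. The fourth uses $B\ge N/(\eta K)$.

*Step 1: a pathwise bound for calm rounds.* We claim that every client has mass at most $2\theta$. Suppose that the steps before $k$ have total mass at most $2\theta$. Then $\|v_{k'}-w\|\le2\theta$ for all $k'\le k$, so $\alpha_{k',i}\le e^{2\theta}x_i\le2x_i$. The mass up to and including step $k$ is then at most $2X_m\le2\theta$, which proves the claim by induction.

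By the claim and (6),

$$\frac{e^{-2\theta}}{1+\theta}\le\frac{\alpha_{k,i}}{x_i}\le e^{2\theta},\qquad\text{and hence}\qquad|\alpha_{k,i}-x_i|\le4\theta x_i.$$

Applying (A3) at $v_k$ gives

$$\tfrac12\|v_{k+1}-u\|^2-\tfrac12\|v_k-u\|^2\le\sum_{i\in I_k}\alpha_{k,i}\Big(f_i(v_k)-f_i(u)+\frac\beta2\|v_k-u\|^2+\frac{\alpha_k}2\Big).$$

In the bracket, $f_i(v_k)-f_i(u)\le-t_i+2\theta$ and $\alpha_k/2\le\theta$. Also $\frac\beta2\|v_k-u\|^2\le\beta\rho^2+4\beta\theta^2\le\beta\rho^2+\theta$. The right side is therefore at most $\mu^{-1}\sum_{i\in I_k}x_ic_i$, where

$$c_i=\mu\big(-t_i+4\theta|t_i|+2\beta\rho^2+8\theta\big).$$

These numbers depend only on $w$. Sum over $k$, average over the sampled clients, and use $u$ as a candidate in the definition of $L_j(w_{r+1})$. On a calm round, this gives

$$L_j(w_{r+1})-L_j(w)\le Z:=\frac1S\sum_{m\in\mathcal S_r}X_m\big[(e^{-f_i(w)}c_i)_i\big].\tag{7}$$

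*Step 2: moments of $Z$.* We have $\sum_i\pi_ie^{-t_i}=e^{L(u)-L(w)}\le1$ and $(-t)_+\le e^{-t-1}$. Hence
$$\sum_i\pi_i|t_i|=T+2\sum_i\pi_i(-t_i)_+\le T+1.$$
Lemma B.2(b) gives $2\beta\rho^2\le3\xi T$. Since $\theta\le\xi$, Lemma B.1(a) yields

$$\mathbb E_rZ=\Phi\sum_i\pi_ic_i\le\Phi\mu\big(-(1-7\xi)T+12\theta\big).$$

By (6) and Lemma B.2,
$$|c_i|\le2\mu\rho+8\mu\theta\le3,\qquad c_i^2\le8\mu^2\rho^2+128\mu^2\theta^2\le\mu(9T+\theta).$$
Jensen's inequality, Lemma B.1(b) and $qB\Phi\le q\theta\le\xi$ now give

$$q\,\mathbb E_rZ^2\le qB\Phi^2\max_ic_i^2\le\xi\Phi\mu(9T+\theta).$$

On a calm round, $|qZ|\le3q\theta\le1$, so $e^{qZ}\le1+qZ+q^2Z^2$. This quadratic is positive for every outcome, calm or not, so we may take its full expectation. Together with (7),

$$\mathbb E_r\big[\mathbf 1\{\text{calm}\}e^{q(L_j(w_{r+1})-L_j(w))}\big]\le1+q\Phi\mu_j\big(-(1-16\xi)T_j+13\theta\big).\tag{8}$$

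*Step 3: summing over scales.* Multiply (8) by $W_j$ and sum over $j$. By Lemma B.3(b),
$$13\theta\sum_j\mu_jW_j\le117\xi\sum_j\mu_jW_jT_j.$$
Lemma B.2 gives $\mu_jT_j\ge(1-\xi)\gamma^2$. Therefore

$$\mathbb E_r\big[\mathbf 1\{\text{calm}\}P(w_{r+1})\big]\le P(w)-(1-133\xi)q\Phi\sum_j\mu_jW_jT_j\le P(w)\big(1-(1-150\xi)q\gamma^2\Phi\big).$$

The lemma follows from $1-x\le e^{-x}$. $\square$

**Proof of Lemma 4.7.** Write $\Phi_r=\Phi(w_r)$, and set

$$\lambda=\log\frac1{\gamma\xi\delta\psi},\qquad q=\frac2{\xi^2}\log\frac6{(\gamma\xi)^4\delta\psi},\qquad R_\psi=\Big\lceil\frac{(\xi+\xi^2)e^\xi}{(1-150\xi)\gamma^2\psi}\Big\rceil.$$

Use this $q$ in (3). Since $\xi\le10^{-3}$ and $\psi\le\xi^3$,
$$R_\psi\le\frac{(1+200\xi)\xi}{\gamma^2\psi}\le\frac1{\gamma^2\psi}.$$

We first check that $\psi$ is small enough. At $\psi=\psi_0$ we have $\lambda\le\log3000+2\log\Lambda+4\Lambda\le7\Lambda$. The function $\psi\mapsto\psi\lambda^2$ is increasing on $(0,\psi_0]$, so $60A\psi\lambda^2\le\xi^3$ throughout this interval. Moreover, $q\le10\lambda/\xi^2$ and $4\mu_0/\gamma^2\le8(1+\beta/\gamma^2)/\xi$. Thus $1/\theta\le10\lambda(1+\beta/\gamma^2)/\xi^3$, and

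$$\frac\theta{2B\psi}\ge3\lambda\ge1.\tag{9}$$

We now exclude two events. The first is that some round $r\in[s,s+R_\psi)$ has $\Phi_r\le2\psi$ and is not calm. By Lemma B.1(c), inequality (9) and $M\le1/\psi$, its probability is at most $R_\psi Me^{2-3\lambda}\le\delta\psi$.

For the second, let $\mathcal C_t$ be the event that every round $r\in[s,t)$ is calm and has $\Phi_r\le2\psi$. By (9) and Lemma 4.6,

$$V_t=\mathbf 1_{\mathcal C_t}\,P(w_t)\exp\Big((1-150\xi)q\gamma^2\sum_{r=s}^{t-1}\Phi_r\Big),\qquad t\ge s,$$

is a nonnegative supermartingale. Lemma B.3(a) gives $V_s\le\frac43\psi^q$. By the maximal inequality for nonnegative supermartingales, the event $\sup_tV_t\ge\frac43\psi^q/(\delta\psi)$ has probability at most $\delta\psi$.

Suppose that neither event occurs. Whenever $\mathcal C_t$ holds, Lemma B.3(a) and the choice of $q$ give

$$\Phi_t\exp\Big((1-150\xi)\gamma^2\sum_{r=s}^{t-1}\Phi_r\Big)\le\psi e^{\xi^2/2}\Big(\frac{16}{3(\gamma\xi)^4\delta\psi}\Big)^{1/q}\le e^{\xi^2}\psi.\tag{10}$$

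In particular $\Phi_t\le2\psi$. If $t<s+R_\psi$, round $t$ is then calm, and $\mathcal C_{t+1}$ holds. By induction, (10) holds for all $t\in[s,s+R_\psi]$.

If $\Phi_t>e^{-\xi}\psi$ for all these $t$, then at $t=s+R_\psi$ the left side of (10) exceeds $e^{-\xi}\psi\,e^{\xi+\xi^2}=e^{\xi^2}\psi$. This is a contradiction. $\square$

### A.3 Proof of Theorem 4.1

Let $\psi_h=e^{-h\xi}\psi_0$, and let $s_h$ be the first time $r$ with $\Phi(w_r)\le\psi_h$. Apply Lemma 4.5, and then apply Lemma 4.7 at each $s_h$ in turn. The total failure probability is at most

$$\frac\delta2+\frac{2\delta\psi_0}{1-e^{-\xi}}\le\delta.$$

On the remaining event, $s_0<\tau$ and every $s_h$ is finite. Also $s_h\to\infty$, because $\Phi$ is positive. So every $r>\tau$ lies in some interval $[s_h,s_{h+1})$. For this $h$, we have $\Phi(w_r)\le e^{\xi^2}\psi_h$ and

$$r-\tau\le\sum_{h'=0}^h\frac{(1+200\xi)\xi}{\gamma^2\psi_{h'}}\le\frac{1+200\xi}{\gamma^2\psi_h}\cdot\frac\xi{1-e^{-\xi}}\le\frac{(1+200\xi)(1+\xi)}{\gamma^2\psi_h}.$$

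Multiplying the two bounds and using $\eta KF\le\Phi$ gives

$$\eta\gamma^2K(r-\tau)F(w_r)\le e^{\xi^2}(1+200\xi)(1+\xi)\le1+\varepsilon.\qquad\square$$

### A.4 Proofs of the Corollaries

**Proof of Corollary 4.2.** We have $B\le2M$. Take $\varepsilon=1$ in Theorem 4.1. For $C'$ large enough,
$$\tau\le\tfrac Q2(\eta+\log K+\kappa+\Lambda_0)\le R/2.$$
Hence $F(w_R)\le4/(\eta\gamma^2KR)=8Q/(\gamma^2KR^2)$.

In the second statement, $K\ge n$, $\eta\ge1$ and $\log K+\kappa+\Lambda_0\le R/(2Q)$, so the first statement applies. To conclude, use $K\ge\frac12e^{R/(4Q)}$, $\gamma^{-2}\le Q$ and $R\ge4Q$. $\square$

**Proof of Corollary 4.3.** Let $E_i(w)=f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle$. Take a smooth radial cutoff $\zeta$ with values in $[0,1]$ that equals $1$ on $\|w\|\le D$ and is supported in $\|w\|<2D$. It can be chosen with $\|\nabla\zeta\|=O(1/D)$ and $\|\nabla^2\zeta\|=O(1/D^2)$. By Taylor's theorem, the value, gradient and Hessian of $\zeta E_i$ have sizes $O(c)$, $O(c/D)$ and $O(c/D^2)$.

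Note that $D\ge1/\gamma$ and $\gamma\le1/4$. For small $c$, the functions

$$\tilde f_i(w)=f_i(0)+\langle\nabla f_i(0),w\rangle+\zeta(w)E_i(w)$$

therefore satisfy (A1), and (A3) with $\beta=\gamma^2$. They also satisfy (A2), since $\langle\nabla\tilde f_i(w),w\rangle-\tilde f_i(w)\le-f_i(0)+O(c)\le\kappa$.

Run Algorithm 1 on the $\tilde f_i$. Lemma 4.4 gives $\|w_r\|\le H(R)/\gamma$ for $r\le R$. Applying the same lemma to one client that takes $k\le K$ steps from $w_r$ gives $\|w^m_{r,k}\|\le5H(R)/\gamma=D$. So the runs on $f_i$ and $\tilde f_i$ coincide for $R$ rounds, and Theorem 4.1 applies. $\square$

### A.5 Proof of Theorem 5.1

Let $\lambda=\log(1+\eta K)\ge\log2$ and $R=\lfloor\max\{\eta/2,54\lambda\}\rfloor$. Put $x=(-1,-1,-2,5)$ and $w_*=\frac12(1,1,1,1)$. With superscripts denoting coordinates, the three clients have margins

$$f_1(w)=\lambda+\frac{w^1-\chi(w^2-w^3)}6,\qquad f_2(w)=\lambda+\frac{w^2-\chi(w^1-w^3)}6,\qquad f_3(w)=\frac{\langle x,w\rangle}6.$$

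We first specify a trajectory. We then choose $\chi$ so that averaging cancels the progress of the first two clients in every round.

*The trajectory.* Let $z_0=0$ and $z_{k+1}=z_k+\eta g(\lambda+z_k/36)$, and put $a=z_K$. Since $\eta Kg(\lambda)=\eta K/(2+\eta K)\in[1/3,1)$, we have $1/4\le e^{-1/36}/3\le a\le1$. Put $\nu=a/18\in[1/72,1/18]$, and define

$$w_r=r\nu(e_1+e_2)+h_rx,\qquad h_0=0,\qquad h_{r+1}=h_r+\Delta_r.$$

Here $18\Delta_r$ is the mass of client 3 in a round started at $w_r$. This recursion does not involve $\chi$.

*The function $\chi$.* Let $s_r=r\nu+h_r$. Set $\chi=0$ on $(-\infty,0]$, and let $\chi$ be constant on $[s_R,\infty)$. For $r<R$ and $s\in[s_r,s_{r+1}]$, set

$$\chi'(s)=\frac{\nu-\Delta_r}{\nu/2+\Delta_r}\,\min\Big\{1,\ \frac{2(s-s_r)}\nu,\ \frac{2(s_{r+1}-s)}\nu\Big\}.$$

The minimum integrates to $\nu/2+\Delta_r$ over the interval. Hence $\chi(s_r)=r\nu-h_r$ and $\chi'(s_r)=0$ for all $r\le R$.

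At $w_r$, the argument of $\chi$ equals $s_r$ in both $f_1$ and $f_2$. So $f_1(w_r)=f_2(w_r)=\lambda$. Client 1 has gradient $e_1/6$, and moving along $e_1$ does not change its argument of $\chi$. Its displacement over the round is therefore $ae_1/6$. In the same way, client 2 moves by $ae_2/6$, while client 3 moves by $3\Delta_rx$.

The average of the three local models is $w_{r+1}$. Thus Local GD follows the specified trajectory, and for $r\le R$,

$$F(w_r)\ge\tfrac23\ell(\lambda)\ge\tfrac23g(\lambda)\ge\frac2{9\eta K}.$$

*Assumption 3.1.* We have $-1\le\chi'\le2$, and $\chi'$ is Lipschitz with constant $4/\nu\le288$. Together with $\|x\|^2=31$, this gives (A1) with $\gamma=1/12$ and (A3) with $\beta=96$. Condition (A2) with $\kappa=0$ reduces to

$$\chi(s)-s\chi'(s)\le6\lambda,\tag{11}$$

and it suffices to check this on $[0,s_R]$. On $[s_r,s_{r+1}]$, the bound $\chi'\ge-1$ gives

$$\chi(s)-s\chi'(s)\le\chi(s)+s\le\chi(s_{r+1})+s_{r+1}=2(r+1)\nu\le\frac{r+1}9.$$

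This proves (11) on the first interval, and on all intervals if $\eta/2\le54\lambda$.

Now suppose that $\eta>108\lambda$. The first step of client 3 has mass $\eta/2$, so $h_r\ge\eta/36\ge r\nu$ for $1\le r\le R$. It follows that $\chi(s_r)\le0$ and

$$f_3(w_r)=\frac{31h_r-2r\nu}6\ge\frac\eta8\ge13\lambda.$$

Local steps of client 3 increase $f_3$, so $18\Delta_r\le\eta Ke^{-13\lambda}\le2^{-12}<a$. Hence $\chi'\ge0$ and $\chi\le0$ on $[s_1,s_R]$, which proves (11) there. $\square$

### A.6 Proof of Theorem 5.2

Take unit vectors $x,x'$ with $\langle x,x'\rangle=-1/2$. One sample equals $x'$, the others equal $x$, and all labels are positive. The margin is $1/2$, attained by $x+x'$.

Write $w_r=U_rx+V_rx'$. Both coefficients start at zero and are nondecreasing. The sample $x'$ has nonpositive margin exactly when $V_r\le U_r/2$. We treat the two terms of the maximum separately.

*The term $N/(12K)$.* Let $R=\lfloor N/(12K)\rfloor$. Since $g\le1$, we have $\mathbb EV_R\le R\eta K/N\le\eta/12$. So $V_R\le\eta/6$ with probability at least $1/2$. The first local step of every client in round $0$ has mass $\eta/2$, so $U_r+V_r\ge\eta/2$ for $r\ge1$. On the above event, $U_r\ge\eta/3\ge2V_r$ for $1\le r\le R$.

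*The term $M/416$.* Assume $R=\lfloor M/416\rfloor\ge1$. Let $a$ be the mass in round $0$ of a client that holds only copies of $x$. Then $a\ge\eta/2$ and $a\ge\eta Kg(a)$. The second inequality gives
$$1+\eta K\le1+a(1+e^a)\le e^{2a}.$$

We claim that the client holding $x'$ has mass at most $48a+8\|w_r\|$ in round $r$. If $\eta K\le1$, then $a\le1$, and the mass is at most $\eta K\le a/g(1)\le4a$. If $\eta K>1$, then $a\ge1/3$. Lemma 4.4, applied to this client for one round from $w_r$, bounds its mass by

$$4\big(2+2\|w_r\|+\eta+2\log(1+\eta K)\big)\le48a+8\|w_r\|.$$

Let $\omega_r\in\{0,1/S\}$ be the averaging weight of this client in round $r$. It has mean $1/M$, so $\sum_{r<R}\omega_r\le1/208$ with probability at least $1/2$. On this event, $U_1\ge(1-\omega_0)a\ge a/2$.

We finish by induction on $r\le R$. Let $r\ge1$, and suppose that $V_s\le U_s/2$ for all $s<r$. Then $\|w_s\|\le U_s\le U_r$ for these $s$, and

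$$V_r\le\sum_{s<r}\omega_s\big(48a+8\|w_s\|\big)\le\frac{104U_r}{208}=\frac{U_r}2.\qquad\square$$

## B Auxiliary Lemmas

**Lemma B.1.** *Let $c\in\mathbb R^N$ be determined by $w_r$, and put $\bar c=\frac{\eta K}N\sum_ic_i$.*

*(a) $\mathbb E_r\frac1S\sum_{m\in\mathcal S_r}X_m[c]=\frac1M\sum_m\mathbb E_rX_m[c]=\bar c$.*

*(b) If all $c_i>0$, then $\mathbb E_rX_m[c]^2\le\frac BM(\mathbb E_rX_m[c])^2$ and $\mathbb E_r\frac1S\sum_{m\in\mathcal S_r}X_m[c]^2\le B\bar c^2$.*

*(c) If all $c_i>0$, then $\Pr(\max_mX_m[c]>\theta\mid w_r)\le Me^{2-\theta/(B\bar c)}$.*

**Proof.** A client is sampled with probability $S/M$, and a sample enters a minibatch with probability $b/n$. This gives (a).

For the other parts, $X_m[c]$ is a sum of $K$ independent copies of a nonnegative variable $Y$, and
$$Y\le\frac\eta b\sum_{i\in\mathcal D_m}c_i=\frac nb\,\mathbb E_rY.$$
Hence $\mathbb E_rX_m[c]^2\le(1+\frac n{Kb})(\mathbb E_rX_m[c])^2$, which gives the first claim in (b). The second follows from $\sum_m(\mathbb E_rX_m[c])^2\le(M\bar c)^2$.

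Finally, $Y\le N\bar c/(Kb)\le B\bar c$ and $\mathbb E_rX_m[c]\le M\bar c\le B\bar c$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E_r\exp(X_m[c]/(B\bar c))\le e^2$. Markov's inequality and a union bound give (c). $\square$

For the remaining lemmas, fix $w$ and put $\pi_i=e^{-f_i(w)}/\sum_{i'}e^{-f_{i'}(w)}$. By (A3), each function $-f_i+\frac\beta2\|\cdot\|^2$ is convex. Taking the log-sum-exp shows that $L+\frac\beta2\|\cdot\|^2$ is convex. The problem defining $L_j(w)$ is therefore $(\mu_j-\beta)$-strongly convex, and it has a unique minimizer $u_j$. Put

$$\rho_j=\|u_j-w\|,\qquad\Gamma_j=L(w)-L_j(w),$$

$$T_j=\sum_i\pi_i\big(f_i(u_j)-f_i(w)\big),\qquad W_j=4^{-j}e^{qL_j(w)}.$$

**Lemma B.2.** *For every $j\ge0$:*

*(a) $\gamma\le\mu_j\rho_j\le1$ and $\gamma^2/(4\mu_j)\le\Gamma_j\le1/(2\mu_j)$.*

*(b) $T_j\ge\Gamma_j$ and $T_j\ge(1-\xi)\mu_j\rho_j^2$.*

*(c) $\Gamma_j\le2\Gamma_{j+1}$.*

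**Proof.** At every point, $-\nabla L$ is a convex combination of the $\nabla f_i$. So $\gamma\le\|\nabla L\|\le1$ by (A1). Optimality of $u_j$ gives $\mu_j\rho_j=\|\nabla L(u_j)\|$. Strong convexity and the Lipschitz bound give

$$\tfrac12(\mu_j-\beta)\rho_j^2\le\Gamma_j\le\rho_j-\tfrac12\mu_j\rho_j^2.\tag{12}$$

Since $\beta\le\xi\mu_j$, part (a) follows.

By Jensen's inequality,
$$L(u_j)-L(w)=\log\sum_i\pi_ie^{f_i(w)-f_i(u_j)}\ge-T_j.$$
Thus $T_j\ge\Gamma_j+\frac12\mu_j\rho_j^2$, and (12) gives (b).

For (c), let $v=(w+u_j)/2$. Convexity of $L+\frac\beta2\|\cdot\|^2$ gives $L(v)\le\frac12(L(w)+L(u_j))+\beta\rho_j^2/8$. Use $v$ as a candidate for $L_{j+1}(w)$, and note that $\mu_{j+1}+\beta=2\mu_j$. Then

$$\Gamma_{j+1}\ge\frac{L(w)-L(u_j)}2-\frac{(\beta+\mu_{j+1})\rho_j^2}8=\frac{\Gamma_j}2.\qquad\square$$

**Lemma B.3.** *With $P$ and $\sigma$ as in (3):*

*(a) $\frac14(\gamma\xi)^4e^{-q\xi^2/2}\,\Phi(w)^q\le P(w)\le\frac43\Phi(w)^q$.*

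*(b) $\sigma\sum_{j=0}^J\mu_jW_j\le9\sum_{j=0}^J\mu_jW_jT_j$.*

**Proof.** We have $W_j=4^{-j}e^{-q\Gamma_j}\Phi(w)^q$ with $\Gamma_j\ge0$, which gives the upper bound in (a). For the lower bound, keep only $W_J$. The definition of $J$ gives $2^J\le2/(\gamma\xi)^2$, and Lemma B.2(a) gives $\Gamma_J\le\xi^2/2$.

For (b), Lemma B.2(a) shows that $\Gamma_0\ge\sigma$. Let $l\le J$ be the largest index such that $\Gamma_0,\dots,\Gamma_l\ge\sigma$. Then $T_j\ge\sigma$ for all $j\le l$, which settles the case $l=J$.

If $l<J$, then $\Gamma_l\le2\Gamma_{l+1}<2\sigma\le2/q$. For $j>l$, this gives $W_j\le e^24^{-(j-l)}W_l$. We also have $\mu_j\le2^{j-l}\mu_l$. Hence $\sum_{j>l}\mu_jW_j\le e^2\mu_lW_l$, and

$$\sigma\sum_{j=0}^J\mu_jW_j\le(1+e^2)\,\sigma\sum_{j=0}^l\mu_jW_j\le9\sum_{j=0}^J\mu_jW_jT_j.\qquad\square$$
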